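\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\tO}{\widetilde O}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{Quantile-based Loss Filtering for Near-Optimal Private Online Optimization with Smooth Realizable Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private online convex optimization with smooth
nonnegative losses that vanish at a common point. Without privacy, the regret in
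this setting does not grow with the horizon $T$. With
$(\varepsilon,\delta)$-privacy in dimension $d$, the best known bound is
$\tO(\min\{(dT)^{1/3}\varepsilon^{-2/3},\,d^{3/2}/\varepsilon\})$, due to Asi,
Feldman, Koren and Talwar. We show that the optimal regret is
$\min\{T,\sqrt d/\varepsilon\}$ up to logarithmic factors, and
$\min\{T,d/\varepsilon\}$ under pure privacy. Our method builds on
quantile-based loss filtering for outlier-robust SGD. It calibrates its noise to
a threshold that many of the observed losses have reached, and withholds larger
gradients until enough of their size have arrived. Restarted copies of gradient
descent cancel the error caused by this delay. The method takes $O(d\log T)$
operations and two projections per round, and it works against adaptive
adversaries. For arbitrary Lipschitz convex losses on a domain of radius $D$,
the leading term of its regret is
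$\tO\bigl(Dd^{1/4}\varepsilon^{-1/2}(\sum_t\|\nabla f_t(x_t)\|^2)^{1/2}\bigr)$.
This also gives a small-loss bound that needs no knowledge of the optimal loss.
\end{abstract}

\section{Introduction}

Online convex optimization is a basic model of learning from a stream. In round
$t=1,\dots,T$, a learner plays a point $x_t$ in a convex set
$K\subset\mathbb R^d$ of radius $D$ and then receives a convex loss $f_t$. Its
performance is measured by the regret
\begin{equation}\label{eq:regret}
\Reg:=\sum_{t=1}^T f_t(x_t)-L^*,
\qquad
L^*:=\min_{u\in K}\sum_{t=1}^T f_t(u).
\end{equation}
The worst-case regret is of order $\sqrt T$. However, if the losses are
nonnegative, $H$-smooth and \emph{realizable}, meaning that $L^*=0$, then
gradient descent has regret $O(HD^2)$ for every $T$ \cite{SST10}. The reason is
that small losses have small gradients. When each $f_t$ belongs to an
individual, one also wants the sequence $x_1,\dots,x_T$ to be differentially
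private. Standard private methods add noise proportional to the largest
\emph{possible} gradient. This noise does not shrink with the losses, and much
of the benefit of realizability is lost.

Our focus is on how much of that benefit can be kept. Take $H=D=1$. Asi,
Feldman, Koren and Talwar \cite{AFKT23} gave two $(\varepsilon,\delta)$-private
algorithms for the realizable problem, with regret
\begin{equation}\label{eq:prior}
\tO\bigl((dT)^{1/3}\varepsilon^{-2/3}\bigr)
\qquad\text{and}\qquad
\tO\bigl(d^{3/2}/\varepsilon\bigr).
\end{equation}
The second one runs over an exponentially large net of $K$. The benchmark
supplied by offline private optimization is $\sqrt d/\varepsilon$, so in high
dimension their work leaves a polynomial gap. We close it.

The starting point comes from a different problem. To optimize a finite sum with
corrupted components, Haddock, Ma and Rebrova \cite{HMR26} accept only those
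sampled components whose current loss is at most an empirical quantile $\gamma$.
Their analysis rests on two facts. An accepted component, corrupted or not, has
gradient norm at most $\sqrt{2H\gamma}$. And if $\nu$ good components have loss
at least $\gamma$, then $\nu\gamma$ is at most their total loss. Thus \emph{the
influence of any one component is bounded by a threshold, and the threshold is
paid for by the losses that reach it}. Bounded influence of one component is
also what privacy requires. We will scale the privacy noise by such a threshold,
with $\nu\approx\sqrt d/\varepsilon$.

The online setting adds an obstacle. A robust method may discard the components
above the threshold. An online learner has already paid for them and must
eventually learn from them. While a large gradient waits for others of its size,
many small updates can carry the iterate back and forth across $K$. The direct
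bound on the resulting error is proportional to the length of this path, which
can grow like $\sqrt T$.

To address this, we introduce \emph{Private Loss-Filtered descent} (PLF). It
runs one filter for each dyadic threshold. For each threshold it also adds to
the iterate a copy of gradient descent that restarts whenever it leaves a ball
of matching radius. Every restart contributes a negative term to the regret, and
these terms cancel the path-length error.

Our main contributions are the following. Write $B=\sqrt d/\varepsilon$ if
$\delta>0$ and $B=d/\varepsilon$ if $\delta=0$.
\begin{itemize}
\item \textbf{A private gradient-adaptive guarantee.}
For convex losses with gradients $g_t$ of norm at most $G$, PLF has regret
$\tO\bigl(D\sqrt{B\sum_t\|g_t\|^2}+DG\bigr)$ with high probability
(Theorem~\ref{thm:main}). Both privacy and regret hold against an adversary who
sees $x_t$ before choosing $f_t$.

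\item \textbf{A small-loss guarantee.}
For smooth nonnegative losses the regret is
$\tO\bigl(BHD^2+\sqrt{BHD^2L^*}+DG\bigr)$, without knowledge of $L^*$. In the
realizable case it is $\tO(BHD^2)$ (Corollary~\ref{cor:smooth}). Up to
logarithms, this improves both bounds in \eqref{eq:prior} throughout the
nontrivial range $T\ge B$.

\item \textbf{A matching lower bound.}
For $\delta\le\varepsilon/\sqrt d$ and $d$ above an absolute constant, every
private learner on the ball has regret $\Omega(HD^2\min\{T,B\})$ on some fixed
realizable sequence (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:framework}
defines the method. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper
and lower bounds. Section~\ref{sec:examples} specializes them to regression and
classification, and Section~\ref{sec:conclusion} lists what remains open.

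\subsection{Background and related work}\label{sec:related}

\paragraph{Private online convex optimization.}
The problem was introduced in \cite{JKT12}. For Lipschitz losses, tree
aggregation gives regret $\tO(d^{1/4}\sqrt{T/\varepsilon})$ \cite{ST13,KMS21}.
Theorem~\ref{thm:main} recovers this bound and replaces $T$ by
$\sum_t\|g_t\|^2$. Against oblivious adversaries, low-switching methods give
$\tO(\sqrt T+\sqrt d\,T^{1/3}\varepsilon^{-2/3})$ \cite{AKST23,AKLT24}, and a
recent algorithm gives $\tO(d^2\sqrt T+d^5/\varepsilon)$ under pure privacy
\cite{Few26}. These guarantees do not improve on realizable sequences.

\paragraph{Adaptive and interpolating private optimization.}
Without privacy, regret bounds in terms of observed gradients are classical
\cite{DHS11}. Private versions of AdaGrad have been studied for a fixed or
i.i.d.\ dataset \cite{KRRT20,ADFJT21}, as has private optimization with zero or
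small optimal loss \cite{ACCD22,WLYZ24}. In those settings the algorithm
controls the order of the data, or the order is random, so the delay described
above does not arise. The offline analogue of our pure-privacy lower bound is
proved in \cite{ACCD22}.

\paragraph{Data-dependent thresholds.}
Clipping at a quantile of the gradient norms is used in private training
\cite{ATMR21}. For a single private mean, the right threshold leaves about
$\sqrt d/\varepsilon$ vectors above it \cite{HLY21}. Cutting a stream into
pieces of about equal count by the sparse vector technique is due to
\cite{DNRR15}, and we run one such partition for each threshold. Filtering the
largest gradients appears in non-private online learning with outliers
\cite{ESKK21}, where outlying rounds are excluded from the regret. Here every
round counts.

\paragraph{Tools from online learning.}
We use the constraint reduction of \cite{CO18,Cut20} and the device of adding
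the iterates of several learners \cite{Cut19}. Cancelling errors against
negative terms in a regret bound is familiar from gradient-variation analyses
\cite{CYL12}. Splitting a path, at each scale, into a uniformly small part and a
part of small variation is in the spirit of Young's estimate for Stieltjes
integrals \cite{You36}.

\bigskip
The two lines of work below are the closest to ours.

\paragraph{Private online learning with small losses.}
The first bound in \eqref{eq:prior} comes from tree aggregation with a fixed
noise level. The second comes from an algorithm for prediction from experts,
which under pure privacy gives $\tO(d^2/\varepsilon)$ \cite{AFKT23}. Both are
stated for oblivious adversaries. Li and Ye \cite{LY26} recently obtained
$\sqrt{L^*}$-type regret for private prediction from experts. They also showed
that, in that problem, an adaptive adversary can force regret
$\widetilde\Omega(\sqrt T)$ even when $L^*=0$. Our results show that for smooth
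realizable convex losses adaptivity costs at most logarithmic factors.

\paragraph{Quantile-based loss filtering.}
Bounding a residual quantile through the equations above it goes back to
quantile Kaczmarz methods \cite{HNRS22,Ste23}. The extension to general smooth
nonnegative losses, through the self-bounding inequality, is in
\cite[Lemmas 1--3]{HMR26}. That paper considers neither privacy nor regret.
Lemma~\ref{lem:threshold} below is the counterpart of its quantile bound. The
main new ingredient is Lemma~\ref{lem:restart}, which allows gradients above the
threshold to be postponed at small cost.

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. Norms are Euclidean. The set $K$ is nonempty, closed,
convex and contained in $\{x:\|x\|\le D\}$, and $\Pi$ is the projection onto $K$.
Throughout, $0<\varepsilon\le1$, $0\le\delta<1$, and $\beta\in(0,1]$ is a
failure probability. The notation $\tO$ hides powers of $\log(T/\beta)$ and, if
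$\delta>0$, of $\log(1/\delta)$.

An \emph{adversary} is a measurable rule that maps $(x_1,\dots,x_t)$ to $f_t$.
It is \emph{oblivious} if the losses do not depend on the iterates. Randomized
adversaries are handled by conditioning on their coins. Two adversaries are
\emph{neighbors} if, on every sequence $(x_1,\dots,x_T)$, their losses differ in
at most one round. A learner is \emph{$(\varepsilon,\delta)$-private} if the laws
$P,P'$ of $(x_1,\dots,x_T)$ under any two neighbors satisfy
\[
P(E)\le e^\varepsilon P'(E)+\delta\qquad\text{for all events }E.
\]
For oblivious adversaries this is the usual definition, and in general it is a
form of adaptive continual-release privacy \cite{JRSS23}. Privacy is required
whether or not the losses are realizable.

\section{Framework: Private Loss-Filtered descent}\label{sec:framework}

The method sorts rounds by a score $s_t\in[0,G]$ that bounds the gradient norm.
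For smooth nonnegative losses the score can be read off the current loss, as
$s_t=\min\{G,\sqrt{2Hf_t(x_t)}\}$. Set
\[
J:=1+\lceil\log_2T\rceil,\qquad M:=J+1,\qquad
\lambda_j:=2^{j-J}G\quad(j\in[J]),\qquad \ell:=\log(6T^2/\beta).
\]
Then $\lambda_1\le G/T$, $J\le T$ and $M\le2\ell$. The \emph{release size} is
\[
k:=\begin{cases}
\dfrac{48}{\varepsilon}\Bigl(\ell+\sqrt{(d+\ell)\log(e/\delta)}\Bigr),&\delta>0,\\[2mm]
\dfrac{48}{\varepsilon}(d+\ell),&\delta=0,
\end{cases}
\]
so $k=\tO(B)$. The restart radii are $r_j:=4kM\lambda_j$. Let $\Lap$ be the
Laplace law of scale $12/\varepsilon$. If $\delta>0$, let
$\mathcal D=\mathcal N(0,\sigma^2I_d)$ with
$\sigma=8\sqrt{\log(e/\delta)}/\varepsilon$. If $\delta=0$, let $\mathcal D$
have density proportional to $e^{-\varepsilon\|\xi\|/4}$ on $\mathbb R^d$. All
random draws in Algorithm~\ref{alg:plf} are independent.

\begin{algorithm}[ht]
\caption{Private Loss-Filtered descent (PLF)}\label{alg:plf}
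\begin{algorithmic}[1]
\STATE Set $A=0$, $\Lambda=\lambda_1$, $S=0$. For $j\in[J]$ set $c^j=0$, $p^j=Y^j=0$, and draw $\theta^j\sim\Lap$
\FOR{$t=1,\dots,T$}
\STATE Set $\eta=D/(8kM\Lambda)$ and $I=\{j\in[J]:\lambda_j\le\Lambda\}$
\STATE Set $w_t=\Pi(-\eta S)-\eta\sum_{j\in I}Y^j$, and play $x_t=\Pi(w_t)$
\STATE Receive $f_t$, and compute its gradient $g_t$ and score $s_t$ at $x_t$
\STATE Set $h_t=g_t-\min\{0,\ip{g_t}{\nu_t}\}\nu_t$, where $\nu_t=\frac{w_t-x_t}{\|w_t-x_t\|}$ ($\nu_t=0$ if $w_t=x_t$)
\STATE Let $j_t=\min\{j:\lambda_j\ge s_t\}$. Add $1$ to $c^{j_t}$ and $h_t$ to $p^{j_t}$
\STATE Draw $\zeta_t^j\sim\Lap$ for $j\in[J]$. Let $R_t=\{j:c^j+\zeta_t^j\ge k+\theta^j\}$. Add $\sum_{j\in R_t}\lambda_j^2$ to $A$
\STATE For $j\in R_t$: \textbf{release} $v_t^j=p^j+\lambda_j\xi_t^j$ with $\xi_t^j\sim\mathcal D$, set $c^j=0$, $p^j=0$, and redraw $\theta^j$
\STATE Set $v_t=\sum_{j\in R_t}v_t^j$
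\IF{$A\le\Lambda^2$}
\STATE Add $v_t$ to $S$. For $j\in I$: add $v_t$ to $Y^j$, and then \textbf{restart} $Y^j=0$ if $\|Y^j\|>r_j$
\ELSE
\STATE Double $\Lambda$ until $A\le\Lambda^2$. Set $S=0$ and $Y^j=0$ for all $j$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Level $j$ holds the count $c^j$ and the gradient sum $p^j$ of its pending
rounds, and releases them when there are about $k$. For $j\ge2$ these rounds all
have score above $\lambda_j/2$. So, with high probability, the noise scale
$\lambda_j$ is at most twice the $\lceil k/2\rceil$-th largest pending score.
This order statistic plays the role of the empirical quantile in \cite{HMR26}.
The term $\Pi(-\eta S)$ is lazy gradient descent on the released vectors, and
the terms $-\eta Y^j$ are its restarted copies. The quantities $A$ and $\Lambda$
tune the step size from the release times alone.

\subsection{Analysis for general convex losses}\label{sec:upper}

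In this section we bound the regret by the scores that actually occur.
Smoothness is not needed until Section~\ref{sec:smooth}.

\begin{assump}\label{as:score}
\textbf{(Losses and scores.)}
Each $f_t:\mathbb R^d\to\mathbb R$ is convex. A fixed rule computes from
$(f_t,x_t)$ a subgradient $g_t\in\partial f_t(x_t)$ and a score $s_t$ with
$\|g_t\|\le s_t\le G$.
\end{assump}

For $G$-Lipschitz losses one can always take $s_t=\|g_t\|$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:score}, Algorithm~\ref{alg:plf} is
$(\varepsilon,\delta)$-private. Against every adversary, with probability at
least $1-\beta$,
\[
\Reg\le C\ell D\left(\sqrt{k\sum_{t=1}^Ts_t^2}+G\right),
\]
where $C$ is an absolute constant.
\end{thm}

We prepare the proof with five lemmas. Lemma~\ref{lem:constraint} removes the
constraint and Lemma~\ref{lem:privacy} proves privacy.
Lemma~\ref{lem:threshold} bounds the thresholds by the scores.
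Lemma~\ref{lem:restart} controls the delay, and Lemma~\ref{lem:noise} controls
the noise.

\begin{lem}[\cite{CO18,Cut20}]\label{lem:constraint}
For all $t$ and all $u\in K$, we have $\|h_t\|\le\lambda_{j_t}$ and
$f_t(x_t)-f_t(u)\le\ip{h_t}{w_t-u}$.
\end{lem}

\begin{proof}
By convexity, $f_t(x_t)-f_t(u)\le\ip{g_t}{x_t-u}$. If $\ip{g_t}{\nu_t}\ge0$, then
$h_t=g_t$ and $\ip{g_t}{w_t-x_t}\ge0$, which gives the claim. Otherwise $h_t$ is
the component of $g_t$ orthogonal to $\nu_t$. Since $x_t=\Pi(w_t)$, we have
$\ip{\nu_t}{x_t-u}\ge0$, and so
\[
\ip{h_t}{w_t-u}=\ip{h_t}{x_t-u}
=\ip{g_t}{x_t-u}-\ip{g_t}{\nu_t}\ip{\nu_t}{x_t-u}\ge\ip{g_t}{x_t-u}.
\]
In both cases $\|h_t\|\le\|g_t\|\le s_t\le\lambda_{j_t}$.
\end{proof}

\begin{lem}\label{lem:privacy}
Algorithm~\ref{alg:plf} is $(\varepsilon,\delta)$-private.
\end{lem}

\begin{proof}
Consider the transcript $\omega=(R_t,(v_t^j)_{j\in R_t})_{t\le T}$. The points
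$w_t$ and $x_t$ are functions of its first $t-1$ entries, so it suffices to prove
that $\omega$ is private.

Fix two neighboring adversaries and a value of $\omega$. This determines the
pairs $(j_t,h_t)$ for each adversary, and the two sequences of pairs differ in at
most one round. For each level, the release times in $\omega$ cut $[T]$ into
\emph{windows}, the last of which may be unfinished. Different windows use
independent random draws. Hence the density of $\omega$ is a product of one
timing factor for each window and one noise density for each finished window. At
most two windows have different inputs under the two adversaries.

The timing factors are compared by the sparse vector argument \cite{DR14}. For a
window with successive counts $c_1,\dots,c_n$ that ends in a release, the factor
is
\[
\int\pi(\theta)\prod_{i<n}\Prb(c_i+\zeta<k+\theta)\cdot\Prb(c_n+\zeta\ge k+\theta)\,d\theta,
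\]
where $\zeta\sim\Lap$ and $\pi$ is its density. Replace each $c_i$ by a count
within $1$ of it, and replace $\theta$ by $\theta+1$. The probabilities in the
product do not decrease. The last probability decreases by a factor of at most
$e^{2\varepsilon/12}$, and $\pi$ by a factor of at most $e^{\varepsilon/12}$.
The same argument applies to an unfinished window, which has no release term. So
the timing factors together change by a factor of at most $e^{\varepsilon/2}$.

For a finished window at level $j$, let $p,p'$ be the two pending sums at the
release, and let $\Delta=(p-p')/\lambda_j$. By Lemma~\ref{lem:constraint},
$\sum\|\Delta\|\le2$, where the sum is over all finished windows. If $\delta=0$,
the noise densities therefore change by a factor of at most $e^{\varepsilon/2}$,
and we are done.

If $\delta>0$, draw $\omega$ under the first adversary. The logarithm of the
ratio of the noise densities is
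\[
Z+\sum\frac{\|\Delta\|^2}{2\sigma^2},\qquad Z:=\sum\frac{\ip{\xi}{\Delta}}{\sigma^2}.
\]
Each $\Delta$ is determined before its noise vector $\xi$ is drawn, and always
$\sum\|\Delta\|^2\le4$. Thus $\E e^{\alpha Z}\le e^{2\alpha^2/\sigma^2}$ for all
$\alpha$. With probability at least $1-\delta$, the logarithm is then at most
$2\sqrt{2\log(1/\delta)}/\sigma+2/\sigma^2\le\varepsilon/2$. So the full density
ratio exceeds $e^\varepsilon$ with probability at most $\delta$, which implies
$(\varepsilon,\delta)$-privacy.
\end{proof}

Let $\mathcal E$ be the event that every Laplace draw has absolute value at most
$k/4$ and every noise vector satisfies $\|\xi_t^j\|\le k$. Let $A_T$ be the final
value of $A$. Since $\lambda_{j_t}\le\max\{2s_t,\lambda_1\}$,
\begin{equation}\label{eq:W}
W:=\sum_{t=1}^T\lambda_{j_t}^2\le4\sum_{t=1}^Ts_t^2+\frac{G^2}{T}.
\end{equation}

\begin{lem}\label{lem:threshold}
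We have $\Prb(\mathcal E)\ge1-4JTe^{-\ell}$. On $\mathcal E$ the following hold.
\begin{enumerate}
\item[(a)] At all times, $c^j\le2k$ and $\|p^j\|\le2k\lambda_j$.
\item[(b)] $kA_T\le2W$.
\item[(c)] $\|v_t\|^2\le27k^2\sum_{j\in R_t}\lambda_j^2$.
\end{enumerate}
\end{lem}

\begin{proof}
There are at most $3JT$ Laplace draws, and each exceeds $k/4$ in absolute value
with probability $e^{-k\varepsilon/48}\le e^{-\ell}$. There are at most $JT$
noise vectors. If $\delta>0$, Gaussian concentration gives
$\|\xi\|\le\sigma(\sqrt d+\sqrt{2\ell})\le k$ except with probability
$e^{-\ell}$. If $\delta=0$, then $\Gamma=\varepsilon\|\xi\|/4$ has the
Gamma$(d,1)$ law and $\E e^{\Gamma/2}=2^d$. By Markov's inequality,
$\|\xi\|\le8(d+\ell)/\varepsilon\le k$ except with probability $e^{-\ell}$.

On $\mathcal E$, a level releases whenever its count is at least $3k/2$, and
never when its count is below $k/2$. Counts grow by at most $1$ per round, which
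gives (a). Each release at level $j$ adds $\lambda_j^2$ to $A$ and uses up at
least $k/2$ rounds, each of which contributes $\lambda_j^2$ to $W$. This gives
(b). For (c), note that $\|v_t^j\|\le3k\lambda_j$, and that
$\sum_{i<j}\lambda_i\le\lambda_j$ implies
$(\sum_{j\in R_t}\lambda_j)^2\le3\sum_{j\in R_t}\lambda_j^2$.
\end{proof}

We now turn to the delay. Let $\Lambda_t$ be the value of $\Lambda$ at the start
of round $t$. A \emph{phase} is a maximal interval of rounds on which $\Lambda_t$
is constant. A round is \emph{regular} if it passes the test $A\le\Lambda^2$.
Only the last round of a phase can be irregular. Let $p_t^j$ be the pending sum
at the end of round $t$, with $p_0^j=0$. We will use
\begin{equation}\label{eq:geo}
\eta r_j=\frac{D\lambda_j}{2\Lambda},\qquad
\sum_{j\in I}\lambda_j\le2\Lambda,\qquad
\sum_{j\in I}\lambda_j^2\le\frac43\Lambda^2.
\end{equation}
Since $\|Y^j\|\le r_j$ at the start of every round, these give
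\begin{equation}\label{eq:wbound}
\|w_t\|\le2D,\qquad\|w_t-u\|\le3D\quad\text{for all }u\in K.
\end{equation}

\begin{lem}\label{lem:restart}
Suppose $\mathcal E$ holds. Let $a,\dots,b$ be the regular rounds of a phase with
parameters $\Lambda,\eta,I$. Then for every $u\in K$,
\[
\sum_{t=a}^b\Bigl\langle v_t+\sum_{j\in I}(p_t^j-p_{t-1}^j),\;w_t-u\Bigr\rangle
\le23MDk\Lambda.
\]
\end{lem}

\begin{proof}
All level indices in this proof range over $I$. Let $S_t,Y_t^j$ be the values at
the start of round $t$ (for $t=b+1$, at the end of round $b$), so that
$S_a=Y_a^j=0$. Let $O_t^j$ be the vector erased by a restart of $Y^j$ in round
$t$, with $O_t^j=0$ if there is no restart. Then
\begin{equation}\label{eq:dyn}
S_{t+1}=S_t+v_t,\qquad
Y_{t+1}^j=Y_t^j+v_t-O_t^j,\qquad
r_j\|O_t^j\|\le\|O_t^j\|^2.
\end{equation}

\textbf{Step 1 (Restarts give negative regret).}
Let $\Psi(S)=\max_{x\in K}\{-\ip{S}{x}-\|x\|^2/(2\eta)\}$. Its gradient is
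$-\Pi(-\eta S)$, which is $\eta$-Lipschitz. Hence
\[
\ip{v_t}{\Pi(-\eta S_t)}\le\Psi(S_t)-\Psi(S_{t+1})+\frac\eta2\|v_t\|^2.
\]
Also $\Psi(0)\le0$ and $-\Psi(S_{b+1})\le\ip{S_{b+1}}{u}+D^2/(2\eta)$. Next, one
of $Y_{t+1}^j$ and $O_t^j$ is zero, so
$\|Y_t^j+v_t\|^2=\|Y_{t+1}^j\|^2+\|O_t^j\|^2$. Expanding the left side,
\[
\ip{v_t}{-\eta Y_t^j}
=\frac\eta2\Bigl(\|v_t\|^2+\|Y_t^j\|^2-\|Y_{t+1}^j\|^2-\|O_t^j\|^2\Bigr).
\]
We sum these relations over $t$ and $j$. Since round $b$ is regular,
Lemma~\ref{lem:threshold}(c) gives $\sum_{t=a}^b\|v_t\|^2\le27k^2\Lambda^2$.
Therefore
\begin{align}
\sum_{t=a}^b\ip{v_t}{w_t-u}
&\le\frac{D^2}{2\eta}+\frac{\eta M}2\sum_{t=a}^b\|v_t\|^2-\frac\eta2\sum_{t,j}\|O_t^j\|^2\notag\\
&\le(4M+2)Dk\Lambda-\frac\eta2\sum_{t,j}\|O_t^j\|^2.\label{eq:gain}
\end{align}

\textbf{Step 2 (A nearby path that moves only at restarts).}
For each level $j$, define
\[
\bar w_t^j:=\Pi\bigl(-\eta(S_t-Y_t^j)\bigr)-\eta\sum_{i>j}(Y_t^i-Y_t^j).
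\]
Then
\[
w_t-\bar w_t^j
=\Bigl[\Pi(-\eta S_t)-\Pi\bigl(-\eta(S_t-Y_t^j)\bigr)\Bigr]
-\eta\sum_{i\le j}Y_t^i-\eta\sum_{i>j}Y_t^j.
\]
This is a sum of at most $M$ vectors, each of norm at most $\eta r_j$. By
\eqref{eq:geo},
\begin{equation}\label{eq:near}
\|w_t-\bar w_t^j\|\le\rho_j:=\frac{MD\lambda_j}{2\Lambda}.
\end{equation}
By \eqref{eq:dyn}, in round $t$ the vector $S-Y^j$ changes by $O_t^j$, and
$Y^i-Y^j$ changes by $O_t^j-O_t^i$. The released vector $v_t$ cancels from both.
Hence
\[
\|\bar w_{t+1}^j-\bar w_t^j\|\le\eta J\|O_t^j\|+\eta\sum_{i>j}\|O_t^i\|.
\]
Multiply by $2k\lambda_j$ and sum over $j$. Using
$\sum_{j<i}\lambda_j\le\lambda_i$ and \eqref{eq:dyn}, we obtain
\begin{equation}\label{eq:slow}
\sum_j2k\lambda_j\|\bar w_{t+1}^j-\bar w_t^j\|
\le2k\eta M\sum_i\lambda_i\|O_t^i\|
=\frac\eta2\sum_ir_i\|O_t^i\|
\le\frac\eta2\sum_i\|O_t^i\|^2.
\end{equation}

\textbf{Step 3 (The cost of the pending gradients).}
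Let $n_j$ be the number of releases at level $j$ in rounds $a,\dots,b$. Then
$\sum_jn_j\lambda_j^2\le\Lambda^2$. By Lemma~\ref{lem:threshold}(a), at most
$2k(n_j+1)$ of these rounds are assigned to level $j$, and each release removes a
vector of norm at most $2k\lambda_j$ from $p^j$. Thus
\begin{equation}\label{eq:tv}
\sum_{t=a}^b\|p_t^j-p_{t-1}^j\|\le(4n_j+2)k\lambda_j.
\end{equation}
Write $w_t-u=(w_t-\bar w_t^j)+(\bar w_t^j-u)$ and apply summation by parts to the
second piece:
\begin{align*}
\sum_{t=a}^b\ip{p_t^j-p_{t-1}^j}{w_t-u}
={}&\sum_{t=a}^b\ip{p_t^j-p_{t-1}^j}{w_t-\bar w_t^j}
+\ip{p_b^j}{\bar w_b^j-u}-\ip{p_{a-1}^j}{\bar w_a^j-u}\\
&-\sum_{t=a}^{b-1}\ip{p_t^j}{\bar w_{t+1}^j-\bar w_t^j}.
\end{align*}
We have $\|p_t^j\|\le2k\lambda_j$ and $\|\bar w_t^j-u\|\le3D+\rho_j$. With
\eqref{eq:near} and \eqref{eq:tv}, the right side is at most
\[
(4n_j+6)k\lambda_j\rho_j+12Dk\lambda_j
+2k\lambda_j\sum_{t=a}^{b-1}\|\bar w_{t+1}^j-\bar w_t^j\|.
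\]
Summing over $j$ and using \eqref{eq:geo} and \eqref{eq:slow} gives
\begin{equation}\label{eq:cost}
\sum_{t=a}^b\sum_j\ip{p_t^j-p_{t-1}^j}{w_t-u}
\le(6M+24)Dk\Lambda+\frac\eta2\sum_{t,j}\|O_t^j\|^2.
\end{equation}
When we add \eqref{eq:gain} and \eqref{eq:cost}, the restart terms cancel. The
total is $(10M+26)Dk\Lambda$, which is at most $23MDk\Lambda$ because $M\ge2$.
\end{proof}

It remains to bound the effect of the noise
$e_t:=\sum_{j\in R_t}\lambda_j\xi_t^j$. We use the following inequality of
Pinelis \cite[Theorem 3.5]{Pin94}. If $X_1,\dots,X_n$ are martingale differences
in a Hilbert space and $\|X_i\|\le\kappa$, then
$\Prb(\|\sum_iX_i\|\ge r)\le2\exp(-r^2/(2n\kappa^2))$.

\begin{lem}\label{lem:noise}
There is an event $\mathcal E'$ of probability at least $1-2JTe^{-\ell}$ such
that, on $\mathcal E\cap\mathcal E'$,
\[
\sup_{u\in K}\Bigl|\sum_{t\ \mathrm{regular}}\ip{e_t}{w_t-u}\Bigr|\le5D\sqrt{2J\ell kW}.
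\]
\end{lem}

\begin{proof}
Fix a level $j$. If its $i$-th release occurs in a regular round $t$ and
$\|\xi_t^j\|\le k$, put
\[
X_i^j:=\Bigl(\xi_t^j,\ \frac{\ip{\xi_t^j}{w_t}}{2D}\Bigr)\in\mathbb R^{d+1}.
\]
In all other cases put $X_i^j=0$. The round $t$, its regularity and $w_t$ are
determined before $\xi_t^j$ is drawn, and $\mathcal D$ is symmetric. So
$(X_i^j)_i$ is a martingale difference sequence, and $\|X_i^j\|\le\sqrt2k$ by
\eqref{eq:wbound}. Let $\mathcal E'$ be the event that
$\|\sum_{i\le n}X_i^j\|\le2k\sqrt{n\ell}$ for all $j\in[J]$ and $n\in[T]$.
Pinelis's inequality and a union bound give the stated probability.

Let $N_j$ be the total number of releases at level $j$, so that
$\sum_jN_j\lambda_j^2=A_T$. On $\mathcal E$, the sum in the lemma is the inner
product of $\sum_j\lambda_j\sum_{i\le N_j}X_i^j$ with $(-u,2D)$, a vector of norm
at most $\sqrt5D$. On $\mathcal E'$ its absolute value is at most
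\[
5Dk\sqrt\ell\sum_j\lambda_j\sqrt{N_j}\le5Dk\sqrt{J\ell A_T}.
\]
Lemma~\ref{lem:threshold}(b) completes the proof.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:privacy}. If $T<k$, then
$\Reg\le2D\sum_ts_t\le2D\sqrt{k\sum_ts_t^2}$. So assume $T\ge k$, and work on
$\mathcal E\cap\mathcal E'$, which has probability at least
$1-6JTe^{-\ell}\ge1-\beta$. By Lemma~\ref{lem:constraint}, it suffices to bound
$\sum_t\ip{h_t}{w_t-u}$ for every $u\in K$.

\textbf{Step 1 (Rounds above the current threshold).}
Call round $t$ an \emph{outlier} if $\lambda_{j_t}>\Lambda_t$. Once level $j$ has
released, $\Lambda_t\ge\lambda_j$ in every later round. So all outliers at level
$j$ lie in its first window, and by Lemma~\ref{lem:threshold}(a) there are at
most $2k$ of them. By \eqref{eq:wbound} and the Cauchy--Schwarz inequality,
\[
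\sum_{t\ \mathrm{outlier}}\ip{h_t}{w_t-u}\le3D\sqrt{2kJW}.
\]

\textbf{Step 2 (The other rounds of one phase).}
In every round,
\[
h_t=v_t-e_t+\sum_{j\in[J]}(p_t^j-p_{t-1}^j).
\]
In a regular round, no level outside $I$ releases, since that would make
$A>\Lambda^2$. For such levels, $p_t^j-p_{t-1}^j=h_t\mathbf 1\{j_t=j\}$. Hence,
in a regular round,
\[
h_t\,\mathbf 1\{t\text{ is not an outlier}\}=v_t+\sum_{j\in I}(p_t^j-p_{t-1}^j)-e_t.
\]
Apart from the terms $e_t$, Lemma~\ref{lem:restart} bounds the contribution of
these rounds by $23MDk\Lambda$. The phase has at most one irregular round. If it
is not an outlier, it contributes at most $3D\Lambda\le MDk\Lambda$.

\textbf{Step 3 (Summing over phases).}
The value of $\Lambda$ at least doubles between phases, so the bounds of Step 2
sum to at most $48MDk\Lambda_T$. The doubling rule gives
$\Lambda_T\le\max\{\lambda_1,2\sqrt{A_T}\}$. We have
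$k\lambda_1^2\le T\lambda_1^2\le W$, and $kA_T\le2W$ by
Lemma~\ref{lem:threshold}(b). Thus $k\Lambda_T\le3\sqrt{kW}$. Adding Step 1 and
Lemma~\ref{lem:noise},
\[
\Reg\le\Bigl(144M+3\sqrt{2J}+5\sqrt{2J\ell}\Bigr)D\sqrt{kW}.
\]
The theorem follows from $J\le M\le2\ell$, inequality \eqref{eq:W} and $k\le T$.
\end{proof}

\subsubsection{Interpretation under smoothness and realizability}\label{sec:smooth}

We now let the losses themselves supply the scores.

\begin{assump}\label{as:smooth}
\textbf{(Smooth nonnegative losses.)}
Each $f_t:\mathbb R^d\to[0,\infty)$ is convex, has $H$-Lipschitz gradient, and
satisfies $\|\nabla f_t\|\le G$ on $K$.
\end{assump}

Such functions obey the standard self-bounding inequality
$\|\nabla f(x)\|^2\le2Hf(x)$, because
\[
0\le f\bigl(x-\nabla f(x)/H\bigr)\le f(x)-\|\nabla f(x)\|^2/(2H).
\]
If $f_t(u)=0$ for some $u\in K$, then $\nabla f_t(u)=0$. On $K$ we then have
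$\|\nabla f_t\|\le2HD$ and $f_t\le2HD^2$. So in the realizable case $G=2HD$ is no
restriction.

\begin{cor}[Small-loss and realizable regret]\label{cor:smooth}
Suppose Assumption~\ref{as:smooth} holds. Run Algorithm~\ref{alg:plf} with the
scores $s_t=\min\{G,\sqrt{2Hf_t(x_t)}\}$, or with $s_t=\|g_t\|$. It is
$(\varepsilon,\delta)$-private, and against every adversary, with probability at
least $1-\beta$,
\[
\Reg=O\Bigl(\ell^2kHD^2+\ell D\sqrt{kHL^*}+\ell DG\Bigr).
\]
In particular, with $G=2HD$ and $\beta=1/T$, against every adversary that always
produces a realizable sequence,
\[
\E\,\Reg=\tO\bigl(HD^2\min\{T,B\}\bigr).
\]
\end{cor}

\begin{proof}
By the self-bounding inequality, both scores satisfy Assumption~\ref{as:score}
and
\[
\sum_ts_t^2\le2H\sum_tf_t(x_t)=2H(L^*+\Reg).
\]
Let $\alpha=C\ell D\sqrt{2kH}$. We may assume $\Reg\ge0$. Then
Theorem~\ref{thm:main} gives
\[
\Reg\le\alpha\sqrt{L^*}+\alpha\sqrt{\Reg}+C\ell DG
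\le\alpha\sqrt{L^*}+\frac{\Reg+\alpha^2}{2}+C\ell DG.
\]
Rearranging proves the first claim. On a realizable sequence we always have
$\Reg\le2HD^2T$. This gives the bound by $T$, and it shows that the failure event
adds at most $2HD^2$ to the expectation.
\end{proof}

\begin{rem}
With $s_t=\|g_t\|$, the algorithm is unchanged if constants are added to the
losses. The realizable bound therefore holds whenever the smooth convex losses
share a global minimizer in $K$, whatever their minimum values are.
\end{rem}

\subsection{Analysis of the initial rounds: a matching lower bound}\label{sec:lower}

Algorithm~\ref{alg:plf} waits about $k$ rounds before it first moves. We show
that, up to logarithmic factors, every private learner can be made to pay for a
comparable number of rounds.

\begin{thm}\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. Let
$d\ge d_0$ and $0\le\delta\le\varepsilon/\sqrt d$, and let $K$ be the ball of
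radius $D$. Consider a learner that is $(\varepsilon,\delta)$-private for
oblivious adversaries satisfying Assumption~\ref{as:smooth} with $G=2HD$. Then on
some fixed realizable sequence of such losses,
\[
\E\,\Reg\ge cHD^2\min\{T,B\}.
\]
\end{thm}

Let $n=\min\{T,\lfloor B/128\rfloor\}$, which is at least $\min\{T,B/256\}$ when
$d_0$ is large. Let $\mu,y_1,\dots,y_n$ be independent $\mathcal N(0,I_d/d)$
vectors, and set $z_i=\mu+y_i$. The next lemma is standard. It follows from group
privacy when $\delta=0$ and from the fingerprinting method \cite{BUV14,DSSUV15}
when $\delta>0$. We include the proof.

\begin{lem}\label{lem:finger}
Let $0\le\delta\le\varepsilon/\sqrt d$. If $X$ is an
$(\varepsilon,\delta)$-private randomized function of $z=(z_1,\dots,z_n)$ with
$\|X\|\le1$, then $\E\ip{X}{\mu}\le1/8$.
\end{lem}

\begin{proof}
Suppose $\delta=0$. Let $X^0$ be the output on the all-zero input, which is
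independent of $\mu$. For $\alpha>0$, Jensen's inequality and group privacy give
\[
e^{\alpha\E\ip{X}{\mu}}\le\E e^{\alpha\ip{X}{\mu}}
\le e^{n\varepsilon}\E e^{\alpha\ip{X^0}{\mu}}\le e^{n\varepsilon+\alpha^2/(2d)}.
\]
Optimizing $\alpha$ yields $\E\ip{X}{\mu}\le\sqrt{2n\varepsilon/d}\le1/8$.

Suppose $\delta>0$. We have $\E[\mu\mid z]=\sum_iz_i/(n+1)$, and therefore
$\E[\sum_iy_i\mid z]=\E[\mu\mid z]$. Given $z$, the output $X$ is independent of
$\mu$. Thus
\[
\E\ip{X}{\mu}=\sum_{i=1}^n\E\ip{X}{y_i}.
\]
Let $X^i$ be the output when $z_i$ is replaced by $0$. Condition on
$\mu,y_1,\dots,y_n$, and apply the privacy inequality to the level sets of the
positive and negative parts of $\ip{\cdot}{y_i}$. After averaging, this gives
\[
\E\ip{X}{y_i}\le\E\ip{X^i}{y_i}+(e^\varepsilon-1)\E|\ip{X^i}{y_i}|+2\delta\E\|y_i\|.
\]
Since $X^i$ is independent of $y_i$, the right side is at most
$2\varepsilon/\sqrt d+2\delta$. Hence
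$\E\ip{X}{\mu}\le4n\varepsilon/\sqrt d\le1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By rescaling, assume $H=D=1$.

\textbf{Step 1 (A random sequence with large loss).}
Put $f_t=0$ for $t>n$, and
\[
f_t(x)=\frac12\Bigl(\frac14-\frac{\ip{z_t}{x}}2\Bigr)_+^2\,\mathbf 1\{\|z_t\|\le2\}
\qquad\text{for }t\le n.
\]
These losses satisfy Assumption~\ref{as:smooth} with $G=2$, and they take values
in $[0,1]$ on $K$. Call an index $t\le n$ \emph{atypical} if $\|z_t\|>2$ or
$\ip{z_t}{\mu/\|\mu\|}<1/2$. By Gaussian concentration, this has probability
$p\le e^{-c_1d}$ for an absolute constant $c_1>0$ and all large $d$.

The iterate $x_t$ is independent of $y_t$, so Lemma~\ref{lem:finger} gives
$\E\ip{z_t}{x_t}=\E\ip{\mu}{x_t}\le1/8$. By Jensen's inequality and
$\E\|z_t\|^4\le12$,
\[
\E f_t(x_t)\ge\frac12\Bigl(\frac3{16}\Bigr)^2-\E\bigl[\|z_t\|^2\mathbf 1\{\|z_t\|>2\}\bigr]
\ge\frac9{512}-\sqrt{12p}.
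\]

\textbf{Step 2 (Making the sequence realizable).}
Let $\tilde f_t=0$ if $t$ is atypical and $\tilde f_t=f_t$ otherwise. Every
$\tilde f_t$ vanishes at $\mu/\|\mu\|$. Let $\tilde x_t$ be the iterates on this
sequence. Given $\mu$ and $z$, changing one loss moves the law of the iterates by
at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. The expected
number of changes is at most $np$. Hence, for $t\le n$,
\[
\E\tilde f_t(\tilde x_t)\ge\E\tilde f_t(x_t)-3\varepsilon np
\ge\frac9{512}-\sqrt{12p}-p-3\varepsilon np.
\]
Since $\varepsilon n\le d$, this is at least $1/100$ when $d_0$ is large. So for
some value of $(\mu,z)$, the realizable sequence $(\tilde f_t)$ has expected
regret at least $n/100$.
\end{proof}

Corollary~\ref{cor:smooth} and Theorem~\ref{thm:lower} together show that the
optimal realizable regret on the ball is $\widetilde\Theta(HD^2\min\{T,B\})$,
against oblivious and adaptive adversaries alike.

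\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} applies Corollary~\ref{cor:smooth} to three standard
models. The data $(a_t,b_t)$ may be chosen adaptively, with $\|a_t\|\le1$. In
regression, we assume $b_t=\ip{a_t}{u}$ for some $u$ with $\|u\|\le D$. In
classification, we assume $b_t\in\{\pm1\}$ and $b_t\ip{a_t}{u}\ge\gamma$ for some
unit vector $u$ and margin $\gamma\in(0,1]$. The comparator is $u/\gamma$ for the
squared hinge loss and $u\log(2T)/\gamma$ for the logistic loss. The table lists
proved bounds; we report no numerical experiments.

\begin{table}[ht]
\centering\small
\caption{Cumulative loss of PLF over all $T$ rounds, with high probability.}
\label{tab:examples}
\begin{tabular}{@{}llccccc@{}}
\toprule
Model & $f_t(x)$ & $H$ & Radius & $G$ & $L^*$ & $\sum_tf_t(x_t)$\\
\midrule
Least squares & $\frac12(\ip{a_t}{x}-b_t)^2$ & $1$ & $D$ & $2D$ & $0$ & $\tO(BD^2)$\\[1mm]
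Squared hinge & $\frac12(1-b_t\ip{a_t}{x})_+^2$ & $1$ & $1/\gamma$ & $2/\gamma$ & $0$ & $\tO(B/\gamma^2)$\\[1mm]
Logistic & $\log(1+e^{-b_t\ip{a_t}{x}})$ & $1/4$ & $\log(2T)/\gamma$ & $1$ & $\le1$ & $\tO(B/\gamma^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:conclusion}

We determined, up to logarithmic factors, the optimal regret of private online
convex optimization with smooth realizable losses. A loss threshold limits the
influence of one individual in the same way that it limits the influence of one
corrupted component. Restarted copies of gradient descent make it affordable to
postpone the gradients above the threshold.

Several questions remain. We have not optimized the logarithmic factors. Our
lower bound concerns $L^*=0$, and we do not claim that the term $\sqrt{BL^*}$ is
optimal. Indeed, against oblivious adversaries and for $L^*$ of order $T$, the
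bound of \cite{AKLT24} is smaller when $T$ is large. Finally, without smoothness
small losses need not have small gradients, so our results do not determine the
realizable regret for general Lipschitz losses.

\begin{thebibliography}{99}\small

\bibitem{AKST23} N.~Agarwal, S.~Kale, K.~Singh and A.~Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.

\bibitem{ATMR21} G.~Andrew, O.~Thakkar, H.~B. McMahan and S.~Ramaswamy. Differentially private learning with adaptive clipping. \emph{NeurIPS}, 2021.

\bibitem{ACCD22} H.~Asi, K.~Chadha, G.~Cheng and J.~Duchi. Private optimization in the interpolation regime: faster rates and hardness results. \emph{ICML}, 2022. arXiv:2210.17070.

\bibitem{ADFJT21} H.~Asi, J.~Duchi, A.~Fallah, O.~Javidbakht and K.~Talwar. Private adaptive gradient methods for convex optimization. \emph{ICML}, 2021.

\bibitem{AFKT23} H.~Asi, V.~Feldman, T.~Koren and K.~Talwar. Near-optimal algorithms for private online optimization in the realizable regime. \emph{ICML}, 2023. arXiv:2302.14154.

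\bibitem{AKLT24} H.~Asi, T.~Koren, D.~Liu and K.~Talwar. Private online learning via lazy algorithms. \emph{NeurIPS}, 2024. arXiv:2406.03620.

\bibitem{BUV14} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.

\bibitem{CYL12} C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin and S.~Zhu. Online optimization with gradual variations. \emph{COLT}, 2012.

\bibitem{Cut19} A.~Cutkosky. Combining online learning guarantees. \emph{COLT}, 2019.

\bibitem{Cut20} A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. \emph{ICML}, 2020.

\bibitem{CO18} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.

\bibitem{DHS11} J.~Duchi, E.~Hazan and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12, 2011.

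\bibitem{DNRR15} C.~Dwork, M.~Naor, O.~Reingold and G.~Rothblum. Pure differential privacy for rectangle queries via private partitions. \emph{ASIACRYPT}, 2015.

\bibitem{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9, 2014.

\bibitem{DSSUV15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.

\bibitem{ESKK21} T.~van Erven, S.~Sachs, W.~Koolen and W.~Kot{\l}owski. Robust online convex optimization in the presence of outliers. \emph{COLT}, 2021.

\bibitem{Few26} \emph{A few experts suffice: near-optimal (private) online learning with limited subscriptions}. arXiv:2612.28113, 2026.

\bibitem{HMR26} J.~Haddock, A.~Ma and E.~Rebrova. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.

\bibitem{HNRS22} J.~Haddock, D.~Needell, E.~Rebrova and W.~Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.} 43, 2022.

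\bibitem{HLY21} Z.~Huang, Y.~Liang and K.~Yi. Instance-optimal mean estimation under differential privacy. \emph{NeurIPS}, 2021.

\bibitem{JKT12} P.~Jain, P.~Kothari and A.~Thakurta. Differentially private online learning. \emph{COLT}, 2012.

\bibitem{JRSS23} P.~Jain, S.~Raskhodnikova, S.~Sivakumar and A.~Smith. The price of differential privacy under continual observation. \emph{ICML}, 2023.

\bibitem{KMS21} P.~Kairouz, H.~B. McMahan, S.~Song, O.~Thakkar, A.~Thakurta and Z.~Xu. Practical and private (deep) learning without sampling or shuffling. \emph{ICML}, 2021.

\bibitem{KRRT20} P.~Kairouz, M.~Ribero, K.~Rush and A.~Thakurta. Fast dimension independent private AdaGrad on publicly estimated subspaces. arXiv:2008.06570, 2020.

\bibitem{LY26} B.~Li and P.~Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.

\bibitem{Pin94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.

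\bibitem{ST13} A.~Smith and A.~Thakurta. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. \emph{NeurIPS}, 2013.

\bibitem{SST10} N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.

\bibitem{Ste23} S.~Steinerberger. Quantile-based random Kaczmarz for corrupted linear systems of equations. \emph{Inf. Inference} 12, 2023.

\bibitem{WLYZ24} P.~Wang, Y.~Lei, Y.~Ying and D.-X. Zhou. Differentially private stochastic gradient descent with low-noise. \emph{Neurocomputing}, 2024.

\bibitem{You36} L.~C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 1936.

\end{thebibliography}

\end{document}
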